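# The Price of Separate Training: Samples versus communication in partially observable cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much centralized training a cooperative team needs. Each agent learns from its own simulator of a Dec-POMDP with $S$ states, $A$ joint actions and effective horizon $H$. The agents exchange $b$ bits in total, and then each acts on its own observations. When they have a common random seed, we show that the worst-case number of samples per agent needed for an $\varepsilon$-optimal team is, up to polylogarithmic factors,

$$\frac{S^2AH^3}{\varepsilon^2}\Big(1+\frac{S^2A}{b+\varepsilon^2/H^2}\Big)$$

for $b=0$ and for every $b\ge\log_2\log_2(H/\varepsilon)$. Thus, training without communication squares the dependence on the size of the model. Without a common seed, learning becomes possible at $\log_2(S^2A)$ bits, up to a doubly logarithmic term. The lower bounds assume that $S$, $H$ and $H/\varepsilon$ exceed a fixed power of $\log(SA)$. The upper bounds place no limit on computation.

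## 1 INTRODUCTION

The number of samples that one agent needs to learn a good policy from a simulator is well understood (Azar et al., 2013). Cooperative multi-agent reinforcement learning (MARL) has a further difficulty: the policies of the agents must fit together. Cassano and Sayed (2021) showed that deterministic team optimal policies can be described by factored $q$-functions, and proposed *Logical Team Q-learning* (LTQL) to learn them. Their matrix game already shows the difficulty. It has two factored solutions, LTQL finds one or the other depending on the run, and a team with one agent from each solution is suboptimal. That work considers two scenarios, and we examine separate training in both.

In the first scenario, every agent sees the global state. Separate training is then fairly cheap. An elementary argument, given in section 2, shows that agents with a common seed need no communication and a number of samples nearly linear in $SA$.

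In the second scenario, agents act on local observations. Here Cassano and Sayed, like most of the field, assume that training goes through a central server. It is natural to ask: i) how many samples are needed without the server, ii) how much communication replaces it, and iii) whether the agents need common randomness. The main contribution of this work is an answer to these questions for general Dec-POMDPs. Assume that $S$, $H$ and $H/\varepsilon$ exceed a fixed power of $\log(SA)$, and let computation be unlimited. In the worst case, and up to polylogarithmic factors:

- With a common seed and no communication, each agent needs $S^4A^2H^5/\varepsilon^4$ samples. With unlimited communication it needs $S^2AH^3/\varepsilon^2$.
- With a common seed and $b\ge\log_2\log_2(H/\varepsilon)$ bits, the overhead relative to unlimited communication is $1+S^2A/b$. Replacing the server therefore takes about as many bits as the transition model has entries.
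- Without a common seed, no amount of data suffices below a threshold of about $\log_2(S^2A)$ bits. Above the threshold the seed can be dispensed with.

For $1\le b<\log_2\log_2(H/\varepsilon)$ our bounds with a seed agree in $S$ and $A$, but differ by a factor $(H/\varepsilon)^{2/2^b}$.

The main step is to show that partial observability can force agents to agree *exactly* on a convention as large as the model. The environment that does this never holds the convention in its state, nor even the address of one of its bits.

### 1.1 Relation to Prior Work

The problem of choosing among several team optimal policies goes back to Boutilier (1996), Claus and Boutilier (1998), and Lauer and Riedmiller (2000). The remedies in these works rely on a known model or on shared experience. Hu et al. (2020) introduced zero-shot coordination, in which separately trained agents are evaluated together. Their concern is symmetry, and they do not bound sample complexity. Our agents have common labels, so the obstacle is purely statistical.

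Lee et al. (2023) gave polynomial sample bounds for one partially observing agent that sees the states during training. Communication in RL has been studied as a means of pooling data (Salgia and Chi, 2024) and of reaching an equilibrium (Xiong and Singh, 2026). These works do not treat team optimality under private observations.

The closest line of work is replicability (Impagliazzo et al., 2022), which asks two runs with a common seed to return the same output. Karbasi et al. (2023) applied it to MDPs. Hopkins et al. (2025) showed that nearly $S^2A$ samples suffice at fixed horizon and accuracy, and that this is necessary under uniform sampling. Lower bounds for replicability do not transfer directly to teams, since a team is paid for its return and need not produce identical outputs. Our construction supplies the missing implication. The case $b=0$ of lemma 4 below is a version of the sign estimation bound of Hopkins et al. Our treatment of communication uses score estimates in the manner of Barnes et al. (2020); see also Braverman et al. (2016).

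Two-prover proofs (Babai et al., 1991) and related consistency checks underlie the computational hardness of Dec-POMDPs (Bernstein et al., 2002; Rabinovich et al., 2003). We use the low-degree test of Rubinfeld and Sudan (1996) for a statistical purpose.

Our upper bounds combine known tools. These are Gaussian smoothing with correlated sampling (Karbasi et al., 2023), transmission of a sample by hashing (Braverman and Rao, 2014; Li and Anantharam, 2021), selection of a good seed (Impagliazzo et al., 2022), and seed reduction (Newman, 1991). The topological argument in lemma 6 follows work on list replicability (Dixon et al., 2023; Chase et al., 2024).

## 2 PROBLEM FORMULATION

We consider a Dec-POMDP with $K\ge2$ agents and a set $\mathcal S$ of $S$ states. Agent $k$ has an observation function $o^k:\mathcal S\to\mathcal O^k$ and a set $\mathcal A^k$ of at least two actions. We write $\bar a$ for a joint action and $A=\prod_k|\mathcal A^k|$. Transitions follow $\mathcal P(s'|s,\bar a)$, and the team reward lies in $[0,1]$ with mean $r(s,\bar a)$.

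A policy $\pi^k$ maps the action-observation history of agent $k$ to its next action. The return is

$$J(\pi^1,\dots,\pi^K)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\bar a_t),$$

and $J^\dagger$ denotes its supremum over such policies. The agents know the observation functions, the initial distribution and $\gamma$. They do not know $\mathcal P$ or the rewards.

**Definition 1.** In an *$(N,b)$-protocol*, each agent makes at most $N$ calls to its own simulator. A call names a pair $(s,\bar a)$, which may be chosen adaptively, and returns an independent reward and next state. The agents write at most $b$ bits in total on a public board. The next writer, and the time to stop, depend only on the board and on the common seed, if there is one. Agents may use private coins. At the end, agent $k$ chooses $\pi^k$ using what it has seen.

The protocol is *$\varepsilon$-optimal* if $\mathbb E J(\pi^1,\dots,\pi^K)\ge J^\dagger-\varepsilon$ for every Dec-POMDP with the given $S$, action sets and $\gamma$. We denote the least such $N$ by $N_{\rm seed}(\varepsilon,b)$ when there is a common seed, and by $N_{\rm none}(\varepsilon,b)$ when there is not.

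Note that adaptive calls allow each agent to train a whole team by self-play, with LTQL or any other method. Throughout, $0<\varepsilon\le H$ and

$$H=\frac1{1-\gamma},\qquad \rho=\frac\varepsilon H,\qquad \lambda=\log_2(SA),\qquad \Lambda=\log_2\frac{SAH}{\rho}.$$

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. Since $K\le\lambda$, they also hide powers of $K$. Only the lower bounds use the following assumption.

**Assumption 1.** $\min\{S,H,1/\rho\}\ge\lambda^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

For comparison, suppose that all agents see the state. Let $q^\dagger$ be the optimal joint action-value function. Its softmax policy at temperature $\alpha_0=\varepsilon/(2H\ln A)$ loses at most $\varepsilon/2$. Each agent can estimate $q^\dagger$ within $\alpha=\varepsilon\alpha_0/(16KH^2)$ from $\tilde O(SAH^3/\alpha^2)$ samples (Azar et al., 2013), with failure probability $\rho/(4K)$. Let the agents draw joint actions from their estimated softmax policies, coupled as in appendix A.3. They deviate from the exact policy with probability at most $4K\alpha/\alpha_0$ per step, which costs at most $\varepsilon/4$. Hence $\tilde O(SAH^9/\varepsilon^4)$ samples suffice with $b=0$. We have not optimized the power of $H$ in this remark.

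## 3 PLANNING AND AGREEMENT

The goal of this section is to relate the return of a team to agreement among its members. We first show that agreement on an approximate model is sufficient.

Let $D_+=SA(S+1)$, and let $\phi\in[0,1]^{D_+}$ list the numbers $\sqrt{\mathcal P(s'|s,\bar a)}$ and $r(s,\bar a)$. Any $\psi\in[0,1]^{D_+}$ defines a model: square the transition entries and normalize each row, treating zero rows arbitrarily. Let $\mathrm{Plan}(\psi)$ be a tuple of deterministic policies that is $\varepsilon/8$-optimal in this model, chosen by a fixed rule. Set

$$\xi=\frac{\varepsilon}{48\sqrt{SH^3}}.$$

**Proposition 1.** Suppose that, with probability at least $1-\rho/2$, all agents hold the same $\psi$ and $\|\psi-\phi\|_\infty\le3\xi$. If each agent executes its own component of $\mathrm{Plan}(\psi)$, then the expected loss is at most $\varepsilon$.

*Proof.* Put $v=3\xi$. After normalization, corresponding rows of square roots are within $2v\sqrt S$ in Euclidean norm. Their Hellinger affinity is therefore at least $1-2v^2S$. Under any policy, the laws of the first $t$ transitions in the two models have affinity at least $1-2tv^2S$, so their total variation distance is at most $2v\sqrt{tS}$. The two returns differ by at most

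$$\sum_t\gamma^t\big(2v\sqrt{tS}+v\big)\le3v\sqrt{SH^3}=3\varepsilon/16.$$

Hence $\mathrm{Plan}(\psi)$ loses at most $3\varepsilon/8+\varepsilon/8$. The remaining event costs at most $H\rho/2=\varepsilon/2$. ∎

Agreeing on an entire model looks wasteful, because an episode uses only a few of its entries. We now construct an environment in which nearly this much agreement is necessary. Assumption 1 is in force for the rest of the section.

We begin by encoding actions. For agent $k$, let $i\ge0$ be the least integer with $a_k=\lfloor|\mathcal A^k|/2^i\rfloor\le2K$, and map $\mathcal A^k$ onto $\{0,\dots,a_k-1\}\times\{0,1\}^i$. If $i>0$ then $a_k\ge K$, so the image always has at least $|\mathcal A^k|K/(K+1)$ elements. The product $Z_2$ of these images has at least $A/3$ elements. For an integer $j\le\log_2S$, define

$$Z=\{0,1\}^j\times Z_2\times\{0,1\}^j,\qquad D=|Z|.$$

Points of $Z$ have $m\le2\lambda$ coordinates, which form three blocks $(x^{(1)},x^{(2)},x^{(3)})$.

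Let $d=\lceil4\lambda^2\rceil$ and fix a prime $p\in[4d,8d]$. We regard $Z$ as a subset of $\mathbb F_p^m$. By interpolation, every function $Z\to\mathbb F_p$ extends to a polynomial of total degree at most $2Km\le d$.

**Definition 2.** The *convention game* has known parameters $\Delta\in(0,1/2]$ and $T\in\mathbb N$, and an unknown parameter $\theta\in[-1,1]^Z$. It is played in rounds. Each round has a hidden type, uniform among *test*, *link* and *guess*, and a hidden uniform $t\in\mathbb F_p\setminus\{0\}$. It also has a uniform direction $y\in\mathbb F_p^m$ and a base point $x$. The base point is uniform on $\mathbb F_p^m$ in a test round, and uniform on $Z$ otherwise.

1. *Questions.* The coordinates are displayed one per step. Agent 1 sees $(x_i,y_i)$. The other agents see $x_i$ in a guess round, and $x_i+ty_i$ otherwise. At all other steps the observations are blank.

2. *Action.* There is one extra step between the second and third blocks, which is idle except in a guess round. In a guess round, let $a\in Z_2$ encode the joint action at this step. The round is marked as failed if $\sum_i(a_i-x^{(2)}_i)t^i\ne0$. The environment then draws $x^{(3)}$ uniformly, together with a hidden $\sigma\in\{-1,0,1\}$ such that
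$$\mathbb P(\sigma=\pm1)=\frac{1\pm\Delta\,\theta_{(x^{(1)},a,x^{(3)})}}{4T}.\tag{1}$$

3. *Answers.* Using one bit per action, agent 1 spells out the coefficients of a univariate polynomial $Q$ of degree at most $d$. Meanwhile agent 2 spells out a value $v$. Numbers are read modulo $p$.

4. *Outcome.* A test or link round fails if $Q(t)\ne v$. In a guess round, put $g=1$ if $Q(0)=1$ and $g=-1$ otherwise. That round fails if it was marked or if $\sigma=-g$.

A failed round leads to an absorbing state with reward $0$. Otherwise, with probability $1/T$ the team enters an absorbing state with reward $1$, and with the remaining probability a new round starts. All other rewards are $0$.

**Proposition 2.** The integer $j$ can be chosen so that the game is a Dec-POMDP with $S$ states and $D\ge S^2A/\lambda^C$. Each round lasts $L\le\lambda^C$ steps.

*Proof.* We have $L=m+1+(d+1)\lceil\log_2p\rceil$. Coordinates are drawn when they are displayed, except for $x^{(3)}$ in a guess round. The state holds the type, a clock, $t$, the displayed pair, $\sigma$, the failure mark, one register in $\mathbb F_p$, and one block of $j$ bits.

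The register first accumulates $\sum_ix_i^{(2)}t^i$. It later accumulates $Q(t)-v$ or $Q(0)$, both of which are linear in the answer bits. The block holds $x^{(1)}$ until the action step and $x^{(3)}$ afterwards. This requires at most $2+18Lp^42^j$ states. Take the largest $j$ that fits, so that $2^j\ge S/\lambda^C$, and pad with unreachable states. ∎

The game has a simple interpretation. Think of a playbook with one instruction for each $z\in Z$. Guess rounds reward a playbook that matches the signs of $\theta$. Test rounds check that both agents use the same polynomial encoding of it. Link rounds, which agent 1 cannot tell from guess rounds, check that its guesses come from that encoding. Changing a single instruction changes the encoding at most points, so two slightly different playbooks are soon caught.

We now make this precise. A deterministic strategy for one round consists of a map $(x,y)\mapsto Q_{x,y}$ for agent 1, a map $f:\mathbb F_p^m\to\mathbb F_p$ for agent 2, and rules for the action step. Let $\delta$ be the sum of three probabilities, each conditional on the type: failure in a test round, failure in a link round, and $a\ne x^{(2)}$ in a guess round.

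**Lemma 1.** There are words $w^1,w^2\in\{\pm1\}^Z$, where $w^k$ depends only on the strategy of agent $k$, with the following properties. If $\delta\le p^{-3}$, then $w^1=w^2$. In all cases, $\mathbb P(g\ne w^1_x)\le p^3\delta$ in a guess round.

*Proof.* See appendix A.1. ∎

With $\operatorname{sign}0=1$, define

$$\operatorname{err}(w,\theta)=\frac1D\sum_{z\in Z}|\theta_z|\,\mathbb I(w_z\ne\operatorname{sign}\theta_z).$$

**Lemma 2.** Let $1\le T\le H/L$. After running an $\varepsilon$-optimal protocol on the convention game, agents 1 and 2 can compute words $w^1$ and $w^2$, without further samples or messages, such that for every $\theta$,

$$\mathbb P_\theta(w^1\ne w^2)\le Cp^3\rho,\qquad \mathbb E_\theta\operatorname{err}(w^1,\theta)\le C\big(\rho/\Delta+p^3\rho\big).\tag{2}$$

They use additional common randomness only if $T>1$.

*Proof.* See appendix A.2. ∎

## 4 REINFORCEMENT LEARNING

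In this section we determine the cost of reaching agreement from samples. We start with the algorithm.

Fix $\eta\in(0,1]$. Let $\Lambda_1$ be a large constant multiple of $\Lambda$, and put

$$\tau=\frac{\xi}{4\sqrt{2\Lambda_1}},\qquad N_0=\Big\lceil\frac{\Lambda_1}{\eta\tau^2}\Big\rceil.$$

A *batch* consists of $N_0$ samples of every pair $(s,\bar a)$. Each sampled reward is replaced by a Bernoulli variable with that mean. A batch gives an empirical vector $\hat\phi$.

Fix a finite product grid in $[0,1]^{D_+}$ of mesh at most $\xi/4$, including the endpoints. Let $\mu$ be the law of a draw from $\mathcal N(\hat\phi,\tau^2\mathrm{Id})$ rounded to the grid. A *key* assigns an independent standard exponential variable $X_\psi$ to each grid point. Given a key, a batch *ranks* the grid points in increasing order of $X_\psi/\mu(\psi)$.

> **Algorithm 1: Agree, then plan**
>
> **Long messages** ($b\ge2\log_2(8K/\rho)$). The seed supplies one key and a uniformly random hash function from the grid to $\{0,1\}^b$.
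> 1. Each agent draws one batch and ranks the grid.
> 2. Agent 1 adopts its first-ranked point and writes the hash of that point.
> 3. Every other agent adopts its highest-ranked point with that hash.
>
> **Short messages** (otherwise). The seed supplies $M=2^b$ independent keys.
> 1. Each agent draws $R=\lceil C\Lambda\rceil$ batches. Under each key, a batch votes for its first-ranked point.
> 2. Agent 1 looks for a key under which some point has at least $80\%$ of its votes and lies within $2\xi$, in maximum norm, of the empirical vector of its first batch. It writes the index of the first such key, or index 1 if there is none.
> 3. Each agent adopts the point with the most of its own votes under that key.
>
> **Execution.** Each agent follows its component of $\mathrm{Plan}(\psi)$, where $\psi$ is the point it adopted.

Note that the sampling is not adaptive, so the algorithm can run off-policy on separate replay buffers that cover every pair often enough.

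**Lemma 3.** For every $b\ge0$, there is a choice of $\eta$ for which algorithm 1 satisfies the hypothesis of proposition 1 with

$$N\le\Lambda^C\,\frac{S^2AH^3}{\varepsilon^2}\Big(1+\frac{S^2A}{b+1}\,\rho^{-2/2^b}\Big).\tag{3}$$

*Proof.* See appendix A.3. ∎

**Lemma 4.** Let $\theta$ be uniform on $[-1,1]^Z$. Consider an $(N,b)$-protocol for the convention game, without a common seed, after which agents 1 and 2 output $w^1,w^2\in\{\pm1\}^Z$. If $\beta=\mathbb P(w^1\ne w^2)\le1/50$ and $\mathbb E\operatorname{err}(w^1,\theta)\le1/50$, then

$$N\ge c\,\frac{TD}{K\Delta^2}\Big(1+\frac D{b+\beta^2}\Big).$$

*Proof.* See appendix A.4. ∎

Lemma 2 says that a good team must agree on a word of length $D$, and lemma 4 gives the cost of doing so. Together with lemma 3, they yield our main result.

**Theorem 1.** For every integer $b\ge0$, $N_{\rm seed}(\varepsilon,b)$ is at most the right side of (3). Under assumption 1,

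$$N_{\rm seed}(\varepsilon,b)\ge\lambda^{-C}\,\frac{S^2AH^3}{\varepsilon^2}\Big(1+\frac{S^2A}{b+\varepsilon^2/H^2}\Big).\tag{4}$$

The two bounds match up to a power of $\Lambda$ if $b=0$ or $b\ge\log_2\log_2(H/\varepsilon)$. In particular, under assumption 1,

$$N_{\rm seed}(\varepsilon,0)=\tilde\Theta\big(S^4A^2H^5/\varepsilon^4\big).$$

*Proof.* The upper bound follows from lemma 3 and proposition 1.

For the lower bound, take $T=\lfloor H/L\rfloor$ and $\Delta=C_1\rho$, with $C_1$ a large constant. Assumption 1 gives $T\ge H/(2L)$ and $\Delta\le1/2$. Average (2) over a uniform $\theta$. By Markov's inequality, some value of the common randomness gives

$$\beta\le3Cp^3\rho,\qquad \mathbb E\operatorname{err}(w^1,\theta)\le3C\big(1/C_1+p^3\rho\big).$$

Both quantities are at most $1/50$ when $C_1$ and $C_0$ are large. Fixing this value and applying lemma 4, we get

$$N\ge c\,\frac{HD}{KL\rho^2}\Big(1+\frac D{b+p^6\rho^2}\Big).$$

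Since $K,L,p\le\lambda^C$ and $D\ge S^2A/\lambda^C$, this implies (4).

Finally, $\rho^{-2/2^b}$ equals $\rho^{-2}$ when $b=0$, and is at most $4$ when $2^b\ge\log_2(1/\rho)$. ∎

Bound (4) holds for every $b$, so its first term also applies to agents that pool all their data. We now remove the common seed.

**Lemma 5.** Suppose that $b\ge\log_2(S^2A)+C\log_2\Lambda$. Then the hypothesis of proposition 1 can be met without a common seed, using $\tilde O\big(S^2AH^3\varepsilon^{-2}(1+S^2A/b)\big)$ samples per agent.

*Proof.* See appendix A.5. ∎

**Lemma 6.** Consider an $(N,b)$-protocol for the convention game, without a common seed, after which agents 1 and 2 output $w^1,w^2\in\{\pm1\}^Z$. Suppose that $\mathbb P_\theta(w^1\ne w^2)\le1/50$ and $\mathbb E_\theta\operatorname{err}(w^1,\theta)\le1/50$ for every $\theta$. Then $2^b>D/4$, whatever the value of $N$.

*Proof.* See appendix A.6. ∎

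**Theorem 2.** Under assumption 1, there is an absolute constant $C$ such that

$$N_{\rm none}(\varepsilon,b)=\begin{cases}\infty,& b\le\log_2(S^2A)-C\log_2\Lambda,\\[4pt] \tilde\Theta\Big(\dfrac{S^2AH^3}{\varepsilon^2}\Big(1+\dfrac{S^2A}b\Big)\Big),& b\ge\log_2(S^2A)+C\log_2\Lambda.\end{cases}$$

*Proof.* Apply lemma 2 with $T=1$ and $\Delta=1/2$. No common randomness is used, and assumption 1 makes both bounds in (2) at most $1/50$. Lemma 6 and proposition 2 then give $2^b>S^2A/\lambda^C$ whenever $N_{\rm none}$ is finite. This proves the first case. The second follows from lemma 5, proposition 1 and (4), since $N_{\rm none}\ge N_{\rm seed}$. ∎

## 5 CONCLUDING REMARKS

We have measured what centralized training is worth under partial observability. In the worst case, and in the ranges covered by theorems 1 and 2, separately trained agents can do essentially no better than agree on a whole model and plan in it. The cause is not the difficulty of planning, since optimal play in the convention game only requires the signs of $\theta$ and polynomial interpolation.

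The algorithm is not computationally efficient, and we make no claim that common benchmarks are as hard as the convention game. The exact dependence on $H/\varepsilon$ for $1\le b<\log_2\log_2(H/\varepsilon)$ remains open.

## Appendix

### A.1 Proof of Lemma 1

We use the following result.

**Low-degree test** (Rubinfeld and Sudan, 1996). Let $p\ge4d$ be prime and let $f:\mathbb F_p^m\to\mathbb F_p$. Let $\delta'$ be the probability, over uniform $x,y\in\mathbb F_p^m$, that

$$\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}f(x+iy)\ne0.$$

If $\delta'<1/(2(d+2)^2)$, then $f$ differs from some polynomial of total degree at most $d$ on at most a fraction $2\delta'$ of the points.

Among polynomials $G$ of total degree at most $d$, let $G^1$ and $G^2$ minimize, respectively,

$$\mathbb P_{x,y,t}\big(G(x+ty)\ne Q_{x,y}(t)\big)\qquad\text{and}\qquad\mathbb P_x\big(G(x)\ne f(x)\big).\tag{5}$$

Here $x$ is uniform on $\mathbb F_p^m$, and ties are broken by a fixed rule. Set $w_z^k=1$ if $G^k(z)=1$, and $w_z^k=-1$ otherwise.

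There is nothing to prove if $\delta>p^{-3}$, so assume $\delta\le p^{-3}$. For all but a fraction $p\delta$ of the pairs $(x,y)$, we have $Q_{x,y}(t)=f(x+ty)$ for every $t\ne0$. For these pairs, the finite difference of order $d+1$ at $t=1,\dots,d+2$ vanishes. Since $(x+y,y)$ is uniform,

$$\delta'\le p\delta\le p^{-2}<\frac1{2(d+2)^2}.$$

The test gives a polynomial $G$ for which the two probabilities in (5) are at most $(2p+1)\delta$ and $2p\delta$. Both are below $3/8$. By the Schwartz–Zippel lemma, every other polynomial of degree at most $d$ differs from $G$ on at least $3/4$ of the points. Hence $G^1=G^2=G$.

In a link round, $x+ty$ is also uniform. Therefore $Q_{x,y}(t)\ne G(x+ty)$ with probability at most $(2p+1)\delta$. If $Q_{x,y}(0)\ne G(x)$, these two univariate polynomials are distinct, so they differ at half or more of the nonzero $t$. It follows that

$$\mathbb P\big(Q_{x,y}(0)\ne G(x)\big)\le2(2p+1)\delta\le p^3\delta.$$

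The pair $(x,y)$ has the same law in link and guess rounds, which completes the proof. ∎

### A.2 Proof of Lemma 2

Draw in advance the type, $t$, $x$ and $y$ of every round. This is legitimate because their law depends neither on $\theta$ nor on the actions. Draw also, for every round, a coin of probability $1/(2T)$ that decides whether $\sigma\ne0$, and a coin of probability $1/T$ that decides entry to the rewarding state.

While the game continues, observations depend only on the questions. Thus the training run, the private coins and the questions of earlier rounds determine a one-round strategy for round $n=0,1,\dots$. This strategy is defined whether or not round $n$ is reached. Let $\delta_n$ be its value of $\delta$, and let $h_n$ be its probability of failing the round. Let $e_n$ be the mean of $|\theta_x|\mathbb I(g\ne\operatorname{sign}\theta_x)$ in a guess round.

**A reference team.** Suppose the agents answer according to a polynomial extension of $\operatorname{sign}\theta$, and play the displayed action whenever it is a valid code. This team fails each round with probability

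$$h_\star=\frac{1-\Delta\|\theta\|_1/D}{12T}.$$

Put $\Gamma=\gamma^L$. The return $J_\star$ of this team satisfies

$$J_\star=\Gamma(1-h_\star)W,\qquad W=H/T+(1-1/T)J_\star.$$

Since $1-\Gamma\le L/H\le1/T$ and $h_\star\le1/T$, solving for $W$ gives $W\ge H/3$.

**Excess failure.** Consider any strategy in a guess round, given $(x,y)$. If $a=x^{(2)}$, the round fails with probability $(1-\Delta\theta_xg)/(4T)$, which is at most $3/8$. If $a\ne x^{(2)}$, it fails with probability at least $1-m/(p-1)\ge1/2$, because no observation in a guess round depends on $t$. Averaging over the three types,

$$h_n-h_\star\ge\frac{\delta_n}{24}+\frac{\Delta e_n}{6T}\ge0.\tag{6}$$

Let $Y_n$ indicate that round $n$ is played. Then

$$\mathbb EY_{n+1}=(1-1/T)\,\mathbb E[Y_n(1-h_n)],\qquad \mathbb EJ=\frac HT\sum_n\Gamma^{n+1}\mathbb E[Y_n(1-h_n)].$$

Telescoping the sequence $\Gamma^nJ_\star\mathbb EY_n$ gives

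$$\varepsilon\ge J_\star-\mathbb EJ=W\sum_n\Gamma^{n+1}\mathbb E[Y_n(h_n-h_\star)].\tag{7}$$

**Removing the indicator.** Let $E_n$ be the event that the strategies for the rounds before $n$ produce no failed test, no failed link and no wrong action in a guess round. Round $n$ is played if $E_n$ holds and none of the coins of earlier rounds fires. For $n<T$, the latter event has probability at least $1/6$, and it is independent of the strategies and questions. Also, $\Gamma^{n+1}\ge\gamma^H\ge1/4$. Combining (6) and (7),

$$\sum_{n<T}\mathbb E\big[\mathbb I_{E_n}(\delta_n+\Delta e_n/T)\big]\le C\rho.$$

In particular, $\mathbb P(E_T^c)\le\sum_{n<T}\mathbb E[\mathbb I_{E_n}\delta_n]\le C\rho$. Since $\delta_n\le3$ and $e_n\le1$, we obtain

$$\max_{n<T}\mathbb E\delta_n\le C\rho,\qquad \frac1T\sum_{n<T}\mathbb Ee_n\le C\rho/\Delta.$$

The agents now use common randomness to draw a uniform $n<T$ and the questions of the earlier rounds. Nothing needs to be drawn if $T=1$. Each applies lemma 1 to its own strategy for round $n$. Then

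$$\mathbb P(w^1\ne w^2)\le p^3\,\mathbb E\delta_n,\qquad \operatorname{err}(w^1,\theta)\le e_n+p^3\delta_n,$$

which proves (2). ∎

### A.3 Proof of Lemma 3

**Coupling.** Let $\mu$ and $\mu'$ be positive laws on a finite set, ranked with the same random key. We use three standard facts.

(a) The first-ranked point under $\mu$ has law $\mu$. The minimum ratio is a standard exponential variable, independent of that point. These are the usual properties of competing exponential clocks.

(b) The two first-ranked points differ with probability at most $2\,\mathrm{TV}(\mu,\mu')$. Indeed, both equal $\psi$ with probability

$$\Big[\sum_{\psi'}\max\Big\{\frac{\mu(\psi')}{\mu(\psi)},\frac{\mu'(\psi')}{\mu'(\psi)}\Big\}\Big]^{-1}\ge\frac{\min\{\mu(\psi),\mu'(\psi)\}}{1+\mathrm{TV}(\mu,\mu')},$$

and we sum over $\psi$.

(c) The expected number of points that $\mu'$ ranks above the first point of $\mu$ is at most $\sum_\psi\mu(\psi)^2/\mu'(\psi)$. To see this, condition on that point being $\psi$, with ratio $v$. Every other $X_{\psi'}$ is then $v\mu(\psi')$ plus a standard exponential variable. So $\psi'$ precedes $\psi$ under $\mu'$ with probability at most $v\mu'(\psi')\mu(\psi)/\mu'(\psi)$. Sum over $\psi'$ and use (a).

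**Batches.** Every coordinate satisfies $\mathbb P(|\hat\phi_i-\phi_i|>v)\le2\exp(-N_0v^2)$. For rewards this is Hoeffding's inequality. For transitions it is the Chernoff bound together with $\mathrm{kl}(a\|a')\ge(\sqrt a-\sqrt{a'})^2$.

Put $\zeta=2D_+\exp(-\Lambda_1)$. Our choice of $\Lambda_1$ ensures $\zeta\le\rho/(1000K)$. Call a batch *typical* if $\|\hat\phi-\phi\|_\infty\le\tau\sqrt\eta$. This fails with probability at most $\zeta$. The Gaussian noise exceeds $\xi/4$ in some coordinate with probability at most $\zeta$. Outside these two events, the rounded draw is within $3\xi/4$ of $\phi$.

Two typical batches satisfy $\|\hat\phi-\hat\phi'\|_2^2\le4\eta\tau^2D_+$. The formulas for Gaussian divergences, data processing and Pinsker's inequality give

$$\sum_\psi\frac{\mu(\psi)^2}{\mu'(\psi)}\le\exp(4\eta D_+),\qquad \mathrm{TV}(\mu,\mu')\le\sqrt{\eta D_+}.\tag{8}$$

**Long messages.** Take $\eta=\min\{1,b/(12D_+)\}$. Given typical batches, (c) and (8) bound the probability that some agent adopts a different point from agent 1 by

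$$K2^{-b}\exp(b/3)\le K2^{-b/2}\le\rho/8.$$

Hence, with probability at least $1-\rho/4$, all agents adopt the same point and it is within $3\xi/4$ of $\phi$.

**Short messages.** For a given key, let $\kappa$ be the largest probability with which a fresh batch votes for a particular point within $3\xi/4$ of $\phi$. Two independent batches vote for the same such point with probability at most $\kappa$. By (a), (b) and (8),

$$\mathbb E(1-\kappa)\le2\sqrt{\eta D_+}+3\zeta.$$

If $\sqrt{\eta D_+}\ge\rho/240$, Markov's inequality gives

$$\mathbb P(\kappa<0.95)\le60\sqrt{\eta D_+}.\tag{9}$$

Call a list of keys *adequate* if, under one of them, some point within $\xi$ of $\phi$ has vote probability at least $0.9$. Choose $\eta$ so that $60\sqrt{\eta D_+}=(\rho/4)^{1/M}$. By (9), the list is adequate with probability at least $1-\rho/4$.

Fix an adequate list. Order the grid arbitrarily and apply the Dvoretzky–Kiefer–Wolfowitz inequality. Except with probability $2KM\exp(-R/200)$, all vote frequencies of all agents under all keys are within $0.1$ of their probabilities. Since $\log M=O(\Lambda)$, our choice of $R$ makes this probability at most $\rho/8$.

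Suppose that this holds and that the first batch of agent 1 is typical. Then agent 1 finds a key. The point it finds is within $3\xi$ of $\phi$ and has vote probability at least $0.7$. That point receives at least $60\%$ of the votes of every agent, so all agents adopt it. The total failure probability is at most $\rho/2$.

**Sample count.** In either case,

$$N\le RSAN_0\le\frac{C\Lambda^3S^2AH^3}{\eta\,\varepsilon^2}.$$

Substituting $\eta$ gives (3). For short messages we also use $b+1=O(\Lambda)$. ∎

### A.4 Proof of Lemma 4

Let $\Pi$ be the content of the board, which takes at most $2^b$ values. Regard the private coins and simulator answers of each agent as drawn in advance. The event that $\Pi$ has a given value is a product of events, one for each agent. Hence $w^1$ and $w^2$ are independent given $\theta$ and $\Pi$.

**Scores.** Let $\ell\in\mathbb R^Z$ be the gradient in $\theta$ of the log-likelihood of all samples actually drawn. For any event $E$ of the run, $\mathbb P_\theta(E)$ is a polynomial in $\theta$ with gradient $\mathbb E_\theta[\mathbb I_E\ell]$. Whether it is positive does not depend on $\theta$.

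By (1), one sample contributes to at most one coordinate of $\ell$, by the amount $\sigma\Delta/(1+\sigma\Delta\theta_z)$. Given the past, this contribution has mean zero. It has magnitude at most $2\Delta\le1$, and it is nonzero with probability at most $1/(2T)$. Put

$$I=\frac{2KN\Delta^2}{TD}.$$

We use orthogonality of martingale increments, and the inequality $\exp(v)\le1+v+v^2$ for $|v|\le1$. For every $w\in\{\pm1\}^Z$ and $0<a\le1$, they give

$$\mathbb E_\theta\|\ell\|_2^2\le DI,\qquad \ln\mathbb E_\theta\exp(a\langle w,\ell\rangle)\le a^2DI.$$

Suppose $\mathbb P_\theta(E)\ge\exp(-u)$. By Jensen's inequality, $a\langle w,\mathbb E_\theta[\ell|E]\rangle\le u+a^2DI$. Optimizing over $w$ and $a$,

$$\frac1D\big\|\mathbb E_\theta[\ell|E]\big\|_1\le\Phi(u),\qquad\Phi(u)=2\sqrt{Iu/D}+u/D.\tag{10}$$

The function $\Phi$ is increasing, concave and subadditive.

**Integration by parts.** For a continuously differentiable $F:[-1,1]^Z\to\mathbb R^Z$,

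$$\mathbb E\langle\theta,F(\theta)\rangle=\sum_z\mathbb E\Big[\frac{1-\theta_z^2}2\,\partial_zF_z\Big]\le\frac12\sum_z\mathbb E|\partial_zF_z|.\tag{11}$$

We also have

$$\frac1D\mathbb E\langle\theta,w^1\rangle=\frac12-2\,\mathbb E\operatorname{err}(w^1,\theta)\ge0.46.$$

Taking $F=\mathbb E_\theta w^1$ in (11) gives $0.46\le\sqrt I/2$, so $I\ge1/2$. This proves the lemma when $b\ge D$. From now on we assume $b<D$.

**Using agreement.** Given $\theta$ and $\Pi$, let $w^\star$ be a most likely value of $w^1$, and let $\alpha$ be its conditional probability. By conditional independence, the two words agree with conditional probability at most $\alpha$. Hence $\mathbb E(1-\alpha)\le\beta$, and the event $U=\{\alpha\le3/4\}$ has probability at most $4\beta$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,1]$. Define

$$F(\theta)=\mathbb E_\theta[\chi(\alpha)w^\star].$$

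This function is smooth, because $\chi(\alpha)w^\star=\sum_w\chi(\mathbb P_\theta(w^1=w|\Pi))\,w$. Moreover, $\chi(\alpha)w^\star=w^1$ except with probability $5\beta$. Therefore

$$\frac1D\mathbb E\langle\theta,F(\theta)\rangle\ge0.46-10\beta\ge\frac14.\tag{12}$$

Differentiating $F$ gives

$$\partial_zF_z=\mathbb E_\theta\Big[w_z^\star\Big(\chi(\alpha)\,\mathbb E_\theta[\ell_z|\Pi]+\alpha\chi'(\alpha)\big(\mathbb E_\theta[\ell_z|\Pi,w^1=w^\star]-\mathbb E_\theta[\ell_z|\Pi]\big)\Big)\Big].$$

The factor $\chi'(\alpha)$ vanishes unless $U$ holds and $\alpha>1/2$. Put $u=\ln(1/\mathbb P_\theta(\Pi))$, so that $\mathbb E_\theta u\le b$. By (10),

$$\frac1D\sum_z\mathbb E|\partial_zF_z|\le C\,\mathbb E\Phi(u)+C\,\mathbb E[\mathbb I_U\Phi(u+1)]\le C\,\Phi(b)+C\beta\,\Phi(1).$$

Since $I\ge1/2$ and $b<D$, the right side is at most $C\sqrt{I/D}\,(\sqrt b+\beta)$. By (11) and (12), the left side is at least $1/2$. Hence $I\ge cD/(b+\beta^2)$. Together with $I\ge1/2$, this proves the lemma. ∎

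### A.5 Proof of Lemma 5

We use the notation of appendix A.3. In both cases below $\eta\ge c/D_+$, so $\log N_0=O(\Lambda)$.

The law of a batch depends only on the transition probabilities and mean rewards. Take a net $\mathcal M$ of models whose mesh in these numbers is

$$\min\Big\{\frac{\xi^2}{16},\ \frac{\rho}{20KN_0D_+}\Big\}.$$

Then $\log|\mathcal M|=O(D_+\Lambda)$. Every model has a neighbor in $\mathcal M$ whose vector $\phi$ is within $\xi/4$, and whose law of $K$ batches is within $\rho/20$ in total variation. Let $C_2$ be a large constant.

**The case $b\le C_2\Lambda$.** Choose $\eta$ so that $\sqrt{\eta D_+}=1/120$. By (9), a random key has $\kappa\ge0.95$ with probability at least $1/2$, for each fixed model. A union bound gives a fixed list of $M=\lfloor\log_2|\mathcal M|\rfloor+1$ keys that contains such a key for every member of $\mathcal M$. This list is adequate for every model.

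Run the short-message procedure with this list. It needs

$$\lceil\log_2M\rceil\le\log_2(S^2A)+C\log_2\Lambda$$

bits and $\tilde O(S^4A^2H^3/\varepsilon^2)$ samples. This is the claimed bound, since $b\le C_2\Lambda$.

**The case $b>C_2\Lambda$.** Use the long-message procedure with $\lfloor b/2\rfloor$ hash bits. For each model, it fails to produce a common point within $3\xi/4$ of $\phi$ with probability at most $\rho/4$. By Hoeffding's inequality and a union bound, there is a fixed list of $O(\rho^{-2}\log|\mathcal M|)$ seeds whose average failure probability is at most $3\rho/8$ on every member of $\mathcal M$.

Agent 1 picks a seed from this list uniformly and writes its index, which takes $O(\Lambda)\le b/2$ bits. For an arbitrary model, the agents then adopt a common point within $\xi$ of $\phi$, except with probability $3\rho/8+\rho/20\le\rho/2$. The sample bound is that of the long-message procedure. ∎

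### A.6 Proof of Lemma 6

For each possible content $\Pi$ of the board, the function

$$\alpha_{\Pi,w}(\theta)=\mathbb P_\theta(w^1=w|\Pi)$$

is continuous in $\theta$. As in appendix A.4, $\mathbb E_\theta(1-\max_w\alpha_{\Pi,w})\le1/50$. Hence $\alpha_{\Pi,w^1}\le1/2$ with probability at most $2/50$. By Markov's inequality, $\operatorname{err}(w^1,\theta)\ge1/4$ with probability at most $4/50$.

We have $\langle w,\theta\rangle=\|\theta\|_1-2D\operatorname{err}(w,\theta)$. Thus, whenever $\|\theta\|_1\ge D/2$, some pair $(\Pi,w)$ satisfies

$$\alpha_{\Pi,w}(\theta)>1/2\qquad\text{and}\qquad\langle w,\theta\rangle>0.\tag{13}$$

Assign distinct unit vectors $v_w\in\mathbb R^2$ to the words $w$, and define

$$F_\Pi(\theta)=\sum_w\big(\alpha_{\Pi,w}(\theta)-1/2\big)_+\,\langle w,\theta\rangle_+\,v_w.$$

At most one term in each sum is nonzero. The map $F=(F_\Pi)_\Pi$ is continuous and has at most $2^{b+1}$ real coordinates.

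If $\|\theta\|_1\ge D/2$, then $F(\theta)\ne F(-\theta)$. Indeed, some $F_\Pi(\theta)$ is nonzero by (13). Equality would force the same word $w$ to satisfy both $\langle w,\theta\rangle>0$ and $\langle w,-\theta\rangle>0$.

Put $k=\lfloor D/2\rfloor$. Regard a point of the unit sphere in $\mathbb R^{k+1}$ as a real polynomial of degree at most $k$, and evaluate it at $D$ distinct real numbers. At least $D-k$ of the values are nonzero. By compactness, the $(D-k)$-th largest absolute value is at least some $a>0$ on the whole sphere. Divide the values by $a$ and clip them to $[-1,1]$. This defines a continuous odd map from the sphere into $\{\theta:\|\theta\|_1\ge D/2\}$.

The composition of this map with $F$ takes different values at every pair of antipodal points. By the Borsuk–Ulam theorem, $2^{b+1}\ge k+1>D/2$. ∎
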